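# Two is the critical exponent for the gain margin of a fully distributed stochastic consensus protocol under directed topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Zong and He proposed the fully distributed gain $k_1c_i(k_2+\sigma_i/c_i)^\mu$, $\mu\ge1$, for mean square stabilizable linear agents that share one multiplicative Brownian noise and communicate over a digraph with a spanning tree. This paper determines how far their consensus theorems extend when each input is multiplied by an unknown time-varying scalar from a nondegenerate compact subinterval of $(0,\infty)$. Almost sure consensus always survives. Mean square consensus survives for all such agents if and only if $\mu\le2$, the graph is strongly connected, or the graph has a single root. In every other case there are a two-dimensional agent and an initial state for which the actuator $u\mapsto u+\delta|u|$, with any $\delta\in(0,1)$, makes the mean square error unbounded. The upper exponential growth rate is computed exactly and does not depend on $\delta$. For constant factors, mean square consensus is proved for all $\mu\ge1$, which closes a gap in the original argument.

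**Index Terms:** stochastic multi-agent system, fully distributed consensus, directed topology, gain margin.

## I. Introduction

A consensus protocol for a multi-agent system (MAS) is fully distributed if its design uses no global information about the graph. The usual device is an adaptive gain $c_i$ that integrates the local error [2]. On directed graphs it is combined with a function of the local error energy $\sigma_i$. For deterministic leader–follower networks, Li, Wen, Duan and Ren [3] used $c_i(1+\sigma_i)^3$, and Lv, Li, Duan and Feng [4] used $c_i+\sigma_i$.

Hou, Zong and He [1] carried this design to agents with multiplicative noise and introduced the normalized family $k_1c_i(k_2+\sigma_i/c_i)^\mu$. Their Theorems IV.1 and IV.2 assert mean square (m.s.) and almost sure (a.s.) consensus for every $\mu\ge1$ on every digraph with a spanning tree. These are the closest results to ours, and they assume exact actuators.

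Riccati designs are known for their large gain margins [5], so it is natural to ask whether exact actuators are needed. We know of no earlier result on the gain margin of these protocols under noise. Even the exact case needs a new argument. The generators computed in the two proofs in [1] omit the Itô term arising from the quadratic variation of $\sigma_i$. That term is nonnegative and can have the same order as the dissipation.

This paper makes three contributions, all for $\mu\ge1$ and digraphs with a spanning tree.

i) Under arbitrary scalar gain errors that are bounded above and away from zero, the closed loop has a global solution and reaches a.s. consensus. It reaches m.s. consensus if $\mu\le2$, if the graph is strongly connected or has one root, or if the errors are constant. The last case includes both directed-graph theorems of [1].

ii) On every other graph and for every $\mu>2$, an arbitrarily small actuator asymmetry destroys m.s. consensus for a suitable agent and initial state. The worst-case gain margin is therefore either infinite or zero.

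iii) The failure is caused by the normalization $\sigma_i/c_i$. The gain $k_1c_i(k_2+\sigma_i)^\mu$ keeps m.s. consensus under all the gain errors in i).

The counterexample turns noise into drift, as a Brownian ratchet does [6]. Such rectification was also observed for a one-sided population protocol with additive errors [7]. Here the noise vanishes at consensus and almost every path converges, so the failure is carried by rare paths. The proofs adapt weighted maximum norms [8], contraction along a spanning tree [9], homogeneous Lyapunov functions [10], and the subdivision argument of Young integration [11].

Section II states the problem, and Section III develops the estimates. Section IV proves the main results, Section V gives an example, and Section VI concludes.

**Notations:** For an interval $I$, $|I|$ is its length, $\operatorname{osc}_If=\sup_{s,t\in I}|f(t)-f(s)|$, and $[f]_{\alpha,I}$ is the $\alpha$-Hölder seminorm. Graph matrices act blockwise, so $Lx$ means $(L\otimes\mathrm{Id})x$. The letters $K,\kappa$ denote positive deterministic constants that may change from line to line. They may depend on the problem data and on fixed exponents, but not on the interval or on the level $H$ used below.

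## II. Problem Formulation

Let $a_{ij}>0$ when agent $i$ receives information from agent $j$, and let $L$ be the Laplacian. The graph is assumed to contain a spanning tree. A *root* is a node from which every node can be reached, and the other nodes are *followers*. Number the roots $1,\dots,M$, and use the subscripts $l$ and $f$ for the two groups. Then
$$L=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}.$$
We use the following standard facts [12]. The kernels of $L$ and $L_{11}$ are spanned by $\mathbf 1$. There is a positive vector $r$ with $r^TL_{11}=0$ and $\sum r_i=1$. The vector $L_{22}^{-1}\mathbf 1$ is positive, and $\mathcal SL_{22}+L_{22}^T\mathcal S>0$ for some positive diagonal matrix $\mathcal S$.

The agents are
$$dx_i=[Ax_i+\theta_i(t)Bu_i]\,dt+Cx_i\,dw,\qquad i=1,\dots,N,\tag{1}$$
where $B\ne0$, $w$ is a scalar Brownian motion, and $x(0)$ is deterministic. The factors $\theta_i$ are *admissible* if they are progressively measurable with values in a fixed interval $[\underline\theta,\bar\theta]\subset(0,\infty)$. The model of [1] has $\theta_i\equiv1$.

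As in [1], we assume m.s. stabilizability in the form of a solution $P>0$ to
$$A^TP+PA-PBB^TP+C^TPC+\mathrm{Id}=0.\tag{2}$$
Put $\xi=Lx$ and $\sigma_i=\xi_i^TP\xi_i$. The directed-graph protocol of [1] is
$$u_i=-\phi(\sigma_i,c_i)B^TP\xi_i,\qquad \dot c_i=|B^TP\xi_i|^2,\qquad c_i(0)>0,\tag{3}$$
with
$$\phi(\sigma,c)=k_1c\,(k_2+\sigma/c)^\mu,\qquad \mu\ge1,\quad k_1,k_2>0.\tag{4}$$
We also treat the unnormalized variant mentioned there, with the same parameter ranges:
$$\phi(\sigma,c)=k_1c\,(k_2+\sigma)^\mu.\tag{5}$$

**Definition II.1.** The protocol achieves m.s. (respectively a.s.) consensus if $\mathbb E|\xi(t)|^2\to0$ (respectively $\xi(t)\to0$ a.s.) for every $x(0)$.

This is the usual notion, since $|\xi|$ is comparable to $\max_{i,j}|x_i-x_j|$.

Change the state by $P^{1/2}$ and an orthogonal matrix so that $P$ becomes the identity and $BB^T=\operatorname{diag}(D,0)$, with $D=\operatorname{diag}(d_k)>0$. Split $\xi_i=(y_i,z_i)$ accordingly. Set $g_i=\theta_i\phi(|\xi_i|^2,c_i)$ and
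$$\eta_i(t)=\int_0^tA\xi_i\,ds+\int_0^tC\xi_i\,dw=:\big(\beta_i(t),\,z_i(t)-z_i(0)\big).$$
The closed loop becomes
$$y=y(0)+\beta+LU,\qquad U_i(t)=-\int_0^tg_iDy_i\,ds,\qquad \dot c_i=y_i^TDy_i.\tag{6}$$
Its coefficients are locally Lipschitz in $(\xi,c)$, so it has a unique maximal solution. The roots form a closed subsystem, and $\sum_{i\le M}r_i\xi_i=0$.

Let $\Phi(t)$ be the fundamental matrix of the *zero dynamics* $dz=A_{22}z\,dt+C_{22}z\,dw$. Define
$$p^*=\sup\{p:\ \mathbb E\|\Phi(t)\|^p\text{ decays exponentially}\},$$
with $p^*=\infty$ if $z$ is absent. The lower right block of (2) gives $A_{22}^T+A_{22}+C_{22}^TC_{22}<0$. Itô's formula for $|z|^p$, with $p$ slightly above 2, then shows that $p^*>2$.

Put $\nu=1$ for (4) and $\nu=\mu$ for (5). For $c\ge\min_ic_i(0)$, both gains increase with $\sigma$ and satisfy
$$\phi\ge\kappa(c+\sigma+\sigma^\nu),\qquad \phi(a\sigma,c)\le a^\mu\phi(\sigma,c)\ \ (a\ge1),\qquad |\partial_c\log\phi|\le\mu/c.\tag{7}$$
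Moreover, $\log\phi(|\xi_i|^2,c)$ is globally Lipschitz in $(\xi_i,c)$ on this range.

For $H\ge0$, let $\hat g_i=g_i\vee H$ and $v_i^H=(\hat g_i-g_i)Dy_i$, so that $\dot U_i=-\hat g_iDy_i+v_i^H$. By (7), $v_i^H$ vanishes unless $c_i+\sigma_i^\nu\le KH$. Since $|y_i|^2\le K\dot c_i$, every path satisfies
$$|v^H|\le KH^{1+1/(2\nu)},\qquad \int|v^H|^2dt\le KH^3,\tag{8}$$
where the integral runs over the whole interval of existence.

## III. Pathwise Estimates and Existence of the Solution

The first three lemmas are deterministic. They apply to each path on compact intervals of existence.

**Lemma III.1.** On $I=[s,t]$, let $G=\operatorname{diag}(G_i)\ge0$ be bounded and measurable, let $F$ be continuous, and let
$$X(\tau)=X(s)-\int_s^\tau G\mathcal LX\,d\tau'+F(\tau)-F(s).$$

(i) If $\mathcal L=L_{22}$ and all $G_i\ge H$, then $|X(t)|\le Ke^{-\kappa H|I|}|X(s)|+K\operatorname{osc}_IF$.

(ii) If $\mathcal L=L_{11}$, then for any $j$ all entries of $X$ stay within $K(1+\int_IG_j)\operatorname{osc}_IF$ of $[\min_iX_i(s),\max_iX_i(s)]$.

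*Proof.* The function $\tilde X=X-F+F(s)$ solves $\dot{\tilde X}=-G(\mathcal L\tilde X+\epsilon)$, where $|\epsilon_i|\le\omega:=K\operatorname{osc}_IF$. The off-diagonal entries of $-G\mathcal L$ are nonnegative, so the comparison principle applies.

For (i), take $\psi=L_{22}^{-1}\mathbf 1$ and $\kappa=1/\max_i\psi_i$. Then $(\omega+K|X(s)|e^{-\kappa H(\tau-s)})\psi$ is a supersolution.

For (ii), choose $\psi\ge0$ with $(L_{11}\psi)_i=1-\mathbb 1_{i=j}/r_j$. This is possible because the right side is orthogonal to $r$. Then
$$\Big(\max_iX_i(s)+\frac{\omega}{r_j}\int_s^\tau G_j\Big)\mathbf 1+\omega\psi$$
is a supersolution. The same bounds apply to $-X$. ∎

**Lemma III.2.** There are $K,T_0$ such that, for all $H\ge0$, $I=[s,t]$ and $*\in\{l,f\}$,
$$|y_*(t)|\le a|y_*(s)|+K\omega_*,\tag{9}$$
where one may always take $a=K$, and may take $a=\frac12$ if $H|I|\ge T_0$. Here
$$\omega_l=\operatorname{osc}_I\eta_l+\int_I|v_l^H|,\qquad \omega_f=\operatorname{osc}_I\eta_f+\int_I|v_f^H|+\operatorname{osc}_IU_l.$$
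If $\operatorname{osc}_I\eta_l\le1$, there is also $s'\in I$ such that $\operatorname{osc}_{[s,s']}U_l\le K(1+|y_l(s)|)$ and $|y_l|\le K$ on $(s',t]$.

*Proof.* For the followers, apply Lemma III.1(i) to the $k$th coordinates of $L_{22}^{-1}y_f$, with $G_i=d_k\hat g_i$. This works with any continuous function in place of $U_l$.

For the roots, assume $M\ge2$, since otherwise $y_l=U_l=0$. Put $X=U_l+L_{11}^+(y_l(0)+\beta_l)$, where $L_{11}^+$ is the pseudoinverse. Then $y_l=L_{11}X$. Each coordinate vector $X^k\in\mathbb R^M$ satisfies the equation of Lemma III.1(ii), with $G_i=d_k\hat g_i$ and $\operatorname{osc}_IF\le K\omega_l$. We use the equivalent norm $\|y_l\|=\max_{k,i,j}|X_i^k-X_j^k|$.

Let $K_0\ge1$ be a large constant, to be fixed in Step 2. Take $s_0\in I$ and $m>0$ with $m\ge\|y_l(s_0)\|\vee K_0\omega_l$. Define
$$\gamma_i(\tau)=H\vee\phi\big(|z_i(s_0)|^2+m^2,c_i(\tau)\big),\qquad\gamma=\min_{i\le M}\gamma_i,\qquad\Theta(\tau)=\int_{s_0}^\tau\gamma.$$
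A *stage* starts at $s_0$ and ends when $\Theta=M$, or at $t$ if that comes first. In the first case we call it complete.

*Step 1: one agent stays slow.* Let $j$ minimize $\gamma_j(s_0)$. While $\|y_l\|\le2m$, (7) gives $\dot c_i\le Km^2\le K\gamma$. Each $\log\gamma_i$ therefore varies by at most $K$ during the stage, and so $\gamma_j\le K\gamma$.

Since $\operatorname{osc}_Iz_l\le m$, we also have $\sigma_j\le K(|z_j(s_0)|^2+m^2)$. Hence $\hat g_j\le K\gamma$ and $\int\hat g_j\le K$. By Lemma III.1(ii), the entries of $X^k$ stay within $K\omega_l$ of their initial range. For large $K_0$, the bound $2m$ is thus never reached. Consequently $\|y_l\|\le2m$ and $\operatorname{osc}X\le Km$ on the whole stage.

*Step 2: a complete stage contracts.* Fix $k$ and let $\tilde X=X^k-F+F(s_0)$. After a translation and possibly a change of sign, all entries of $\tilde X$ stay in $[0,m+K\omega_l]$, and $\tilde X_j(s_0)\ge m/2$. Moreover,
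$$\dot{\tilde X}_i=-d_k\hat g_iy_i^k,\qquad -y_i^k\ge\sum_qa_{iq}\tilde X_q-L_{ii}\tilde X_i-K\omega_l,$$
where $L_{ii}=\sum_qa_{iq}$ is the diagonal entry. In particular, $\dot{\tilde X}_j\ge-K\hat g_j(\tilde X_j+\omega_l)$. By Step 1, $\tilde X_j\ge\kappa m$ throughout the stage if $K_0$ is large.

Suppose that $a_{iq}>0$ and that $\tilde X_q\ge\epsilon m$ while $\Theta\in[n,M]$. Put $\epsilon'=a_{iq}\epsilon/(4L_{ii})$. If $K_0$ is large, then $-y_i^k\ge a_{iq}\epsilon m/2$ at all those times at which $\tilde X_i\le\epsilon'm$.

At such times $\sigma_i\ge\kappa(|z_i(s_0)|^2+m^2)$. Hence $\hat g_i\ge\kappa\gamma$ by (7), and $\dot{\tilde X}_i\ge\kappa m\gamma$, with $\kappa$ depending on $\epsilon$. It follows that $\tilde X_i\ge(\epsilon'\wedge\kappa)m$ while $\Theta\in[n+1,M]$.

Every root is reached from $j$ in at most $M-1$ steps. Thus all entries of $\tilde X$ are at least $\epsilon_1m$ when $\Theta=M$, with $\epsilon_1\in(0,1)$ independent of $K_0$. Enlarging $K_0$ once more gives $\|y_l\|\le\lambda m$ at that time, where $\lambda=1-\epsilon_1/2$.

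*Step 3: iteration.* Fix a positive $\omega\ge\omega_l$, and run successive stages from $s$ with $m_n=\lambda^n\|y_l(s)\|\vee K_0\omega$. The functions $\gamma$ are uniformly bounded on $I$, so finitely many stages cover $I$. Each lasts at most $M/H$, and $\|y_l\|\le2m_n$ on stage $n$. Letting $\omega\downarrow\omega_l$ proves (9).

For the last assertion, take $H=0$ and $\omega=1$. Let $s'$ be the start of the first stage with $m_n=K_0$, or $t$ if there is none. Summing the bounds $Km_n$ over the earlier stages completes the proof. ∎

If all root gains are at least $H>0$ on $I=[s,t]$, then $v_l^H=0$ there. Applying (9) on consecutive intervals of length $T_0/H$ gives
$$|y_l(t)|\le K2^{-H|I|/T_0}|y_l(s)|+K[\eta_l]_{\alpha,I}H^{-\alpha}.\tag{10}$$

Lemma III.2 controls the differences between the roots. The followers must also track the common motion of the roots, which is estimated next.

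**Lemma III.3.** Let $0<\alpha<\frac12$, $|I|\le1$ and $Z,\bar g\ge1$. Suppose that $[\eta_l]_{\alpha,I}\le Z$, and that $|\xi_l|\le Z$ and $\max_{i\le M}g_i\le\bar g$ on $I$.

(i) One has $\operatorname{osc}_IU_l\le KZ(1+\bar g^{1-\alpha}|I|)$.

(ii) If $\theta_1,\dots,\theta_M$ are constant and $|I|\le Z^{-1/\alpha}$, then $\operatorname{osc}_IU_l\le K(Z+\bar g^{1-2\alpha})$.

*Proof.* (i) Cut $I$ into at most $1+\bar g|I|$ pieces of length at most $1/\bar g$. Take $X$ as in the preceding proof, with $H=0$. By Lemma III.1(ii), on each piece the entries of $X^k$ stay within $KZ\bar g^{-\alpha}$ of their range at the start of that piece. The initial range has length at most $KZ$, and $\operatorname{osc}_I(X-U_l)\le KZ$. Summing proves (i).

(ii) Write $I=[s,t]$. It suffices to bound $|U_l(t)-U_l(s)|$, since the hypotheses pass to subintervals. By the last part of Lemma III.2, we may assume that $|y_l|\le K$ on $I$, at the cost of the term $KZ$.

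For an interval $J=[t_1,t_2]\subset I$, put
$$\epsilon(J)=\sup_J|y_l|+\Big(\frac{|J|}{|I|}\Big)^\alpha,\qquad \pi_i=\frac{r_i/g_i}{\sum_jr_j/g_j},\qquad Q(J)=\sum_{i\le M}\pi_i(t_1)\big(U_i(t_2)-U_i(t_1)\big).$$
The oscillations of $\eta_l$, $\xi_l$ and the root variables $c_i$ on $J$ are at most $K\epsilon(J)\le K$. Because the factors are constant, the same holds for $\log g_i$ and $\pi_i$. By (6), the increments of the different $U_i$, $i\le M$, over any subinterval of $J$ agree up to $K\epsilon(J)$. Since $\sum\pi_i=1$, the halves $J_1,J_2$ of $J$ satisfy
$$|Q(J)-Q(J_1)-Q(J_2)|\le K\epsilon(J)^2.\tag{11}$$

Let $H$ be the minimum of the root gains on $I$. Since $\sum r_iy_i=0$, for $\tau\in J$ we have
$$\Big|\sum_i\pi_i(t_1)g_i(\tau)y_i(\tau)\Big|=\frac{\big|\sum_ir_i\,(g_i(\tau)/g_i(t_1)-1)\,y_i(\tau)\big|}{\sum_jr_j/g_j(t_1)}\le KH\epsilon(J)^2.$$
Thus $|Q(J)|\le K\epsilon(J)^2$ whenever $H|J|\le1$.

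Bisect $I$ repeatedly, down to the first level $n\ge0$ with $2^{-n}H|I|\le1$. Intervals of level $1\le q\le n$ are longer than $1/(2H)$, so (10) gives
$$|y_l(\tau)|\le K2^{-H(\tau-s)/T_0}+K2^{-q\alpha}.$$
The sum of $\epsilon(J)^2$ over level $q$ is therefore at most $K2^{q(1-2\alpha)}$. This also holds for $q=0$. Adding (11) over the levels, together with the bounds at level $n$, yields
$$|Q(I)|\le K2^{n(1-2\alpha)}\le K\bar g^{1-2\alpha}.$$
Each increment $U_i(t)-U_i(s)$ is within $K$ of $Q(I)$. ∎

The last lemma converts pathwise bounds into global existence and moment bounds.

**Lemma III.4.** Fix $p\in[2,p^*)$ and $K_1\ge1$. For every sufficiently small $h>0$, there are $\lambda\in(0,1)$ and $K$ with the following property. Let $*\in\{l,f\}$, $I_k=[kh,(k+1)h]$ and $0\le\rho_k\in L^p$. Suppose that, for $t\in I_k$ before explosion,
$$|y_*(t)|\le a|y_*(kh)|+K_1\big(\operatorname{osc}_{[kh,t]}\eta_*+\rho_k\big),\tag{12}$$
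with $a=K_1$ in general and $a=\frac12$ at $t=(k+1)h$. Then this subsystem does not explode, and $S_k=\sup_{I_k}|\xi_*|$ satisfies
$$\mathbb ES_k^p\le K\Big(\lambda^k|\xi_*(0)|^p+\sum_{j\le k}\lambda^{k-j}\mathbb E\rho_j^p\Big).\tag{13}$$
Moreover, $\mathbb E[\eta_*]_{\alpha,I_k}^p\le K\,\mathbb ES_k^p$ for each $\alpha\in(0,\frac12)$.

*Proof.* Drop the subscript $*$. Until $h$ is fixed, constants do not depend on it. Suppose inductively that the solution exists up to $kh$ and that $\xi(kh)\in L^p$. Stop it at the first time from $kh$ on at which $|\xi|\ge n$.

The Burkholder–Davis–Gundy (BDG) inequality [13] gives $\|\operatorname{osc}_{I_k}\eta\|_{L^p}\le K\sqrt h\,\|S_k\|_{L^p}$ for the stopped process. For small $h$, (12) then gives
$$\|S_k\|_{L^p}\le K\big(\|\xi(kh)\|_{L^p}+\|\rho_k\|_{L^p}\big).$$
Letting $n\to\infty$ excludes explosion on $I_k$, because $c$ stays finite while $\xi$ is bounded.

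The function $V(z)=\int_0^\infty\mathbb E|\Phi(t)z|^pdt$ is $C^2$, positive definite and homogeneous of degree $p$. The generator of the zero dynamics maps it to $-|z|^p$. By Young's inequality, the drift of $V(z_i)$ in the closed loop is at most $-2\epsilon V(z_i)+K|y_i|^p$ for some $\epsilon>0$.

Put $Y_k=\mathbb E|y(kh)|^p$ and $V_k=\sum_i\mathbb EV(z_i(kh))$. The bounds above give $\mathbb E(\operatorname{osc}_{I_k}\eta)^p\le Kh(Y_k+V_k+\mathbb E\rho_k^p)$. Hence (12) and Itô's formula give
$$Y_{k+1}\le\tfrac12Y_k+Kh(Y_k+V_k)+K\mathbb E\rho_k^p,$$
$$V_{k+1}\le(e^{-2\epsilon h}+Kh^2)V_k+KhY_k+K\mathbb E\rho_k^p.$$
For small $h$, these imply
$$V_{k+1}+\sqrt h\,Y_{k+1}\le(1-\epsilon h)(V_k+\sqrt h\,Y_k)+K\mathbb E\rho_k^p,$$
and (13) follows.

Finally, replace $\xi$ by $\xi\mathbb 1_{|\xi|\le m}$ in the definition of $\eta$. For large $q>p$, the BDG inequality and Kolmogorov's criterion [13] give
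$$\mathbb P([\eta]_{\alpha,I_k}>m)\le\mathbb P(S_k>m)+Km^{-q}\,\mathbb E(S_k\wedge m)^q.$$
Integrating against $m^{p-1}dm$ proves the last assertion. ∎

## IV. Gain Margin of Fully Distributed Consensus Control for Stochastic MASs

### A. The cases in which consensus is preserved

**Theorem IV.1.** Suppose that the graph contains a spanning tree, (2) has a solution $P>0$, and the factors $\theta_i$ are admissible. Apply (3) with the gain (4) or (5), where $\mu\ge1$. Then the closed loop has a unique global solution, every $c_i$ has a finite limit a.s., and a.s. consensus is achieved. In addition, m.s. consensus is achieved in each of the following cases:

(a) $M=N$ or $M=1$;

(b) $\frac23(\mu+1)<p^*$, which always holds if $\mu\le2$;

(c) the factors of the roots are constant;

(d) the gain is (5).

*Proof.* *Step 1: the roots.* Fix $p\in[2,p^*)$. By Lemma III.2 with $H=T_0/h$, (12) holds with $\rho_k=\int_{I_k}|v_l^H|$, where $v^H$ is set to zero after explosion. By (8), $\sum\rho_k^2$ has a deterministic bound, so $\sum\mathbb E\rho_k^p<\infty$.

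Lemma III.4 gives global existence for the roots and $\sum_k\mathbb E\sup_{I_k}|\xi_l|^p<\infty$. Hence $\xi_l\to0$ a.s. and in m.s. Define
$$\bar c=1+\sum_{i\le M}c_i(\infty),\qquad Z=1+\sup_t|\xi_l(t)|+\sup_{|I|\le1}[\eta_l]_{\alpha,I}.$$
The same lemma shows that
$$\mathbb E\bar c<\infty,\qquad\mathbb EZ^p<\infty\quad\text{for all }p<p^*,\ \alpha<\tfrac12.\tag{14}$$

*Step 2: a.s. convergence of the followers.* Let $\tau_n$ be the first time at which $|\xi_l|+\sum_{i\le M}c_i\ge n$. Drive the followers by $U_l^n=U_l(\cdot\wedge\tau_n)$ in place of $U_l$. Then (12) holds with
$$\rho_k=\int_{I_k}|v_f^H|+\operatorname{osc}_{I_k}U_l^n.$$
The last term is at most a constant, depending on $n$, times $\sup_{I_k}|\xi_l|$. Thus $\sum\mathbb E\rho_k^2<\infty$. Lemma III.4 gives a global solution with $\sum_k\mathbb E\sup_{I_k}|\xi_f|^2<\infty$.

This solution is the true one on $\{\tau_n=\infty\}$, and the probability of that event tends to 1. All the a.s. assertions follow. The state $x$ also exists globally, since it solves a linear equation with locally bounded input.

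If $M=1$, then $U_l=0$ and no stopping is needed. Together with Step 1, this proves (a).

*Step 3: a criterion for m.s. convergence.* Suppose that a random variable $W\ge1$ satisfies
$$\operatorname{osc}_JU_l\le W\quad\text{whenever }|J|\le W^{-2\nu}.\tag{15}$$
For $h\le1$, divide $I_k$ into $n=\lceil W^{2\nu}\rceil$ equal pieces, and apply (9) on each with the level $H'=nT_0/h$. A random level is allowed because (9) is pathwise. By (8), the integral of $|v_f^{H'}|$ over a piece is at most $Kh^{-1/2}W$. Summing a geometric series gives (12) with $\rho_k=h^{-1/2}W$ and with $K_1$ independent of $h$.

Inequality (12) also holds with $\rho_k'=\int_{I_k}|v_f^H|+\operatorname{osc}_{I_k}U_l$, where $H=T_0/h$. It therefore holds with $\rho_k'\wedge h^{-1/2}W$. By (8) and Step 1, $\rho_k'\to0$ a.s. If $\mathbb EW^2<\infty$, dominated convergence and (13) give $\mathbb E|\xi_f(t)|^2\to0$.

*Step 4: the choice of $W$.* Let $\bar g\ge1$ bound the root gains for all time. By Lemma III.3(i), (15) holds with
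$$W=K\big(Z+(Z\bar g^{1-\alpha})^{1/(2\nu+1)}\big).\tag{16}$$

For the gain (5), take $\bar g=K\bar cZ^{2\mu}$. Then $W^2\le K(Z^2+\bar c^{\,a_1}Z^{a_2})$, where $a_1\to\frac1{2\mu+1}$ and $a_2\to\frac{2\mu+2}{2\mu+1}$ as $\alpha\uparrow\frac12$. For fixed $p\in(2,p^*)$, the limit of $a_1+a_2/p$ is strictly less than $\frac{\mu+2}{2\mu+1}\le1$. Hölder's inequality and (14) prove (d).

For the gain (4), take $\bar g=K(\bar c+Z^{2\mu})$. Since $Z^{2/3}\bar c^{\,2/3}\le Z^2+\bar c$,
$$W^2\le K(Z^2+\bar c+Z^{p_\alpha}),\qquad p_\alpha=\tfrac23\big(1+2\mu(1-\alpha)\big).\tag{17}$$
As $\alpha\uparrow\frac12$, $p_\alpha$ decreases to $\frac23(\mu+1)$. This proves (b).

In case (c) with the gain (4), Lemma III.3(ii) allows $W=K(Z^{1/(2\alpha)}+\bar g^{1-2\alpha})$ instead. By (14), this is square integrable for $\alpha$ close to $\frac12$. ∎

**Remark IV.1.** The Lyapunov function in [1] contains $\int_0^{\sigma_i}\phi(\sigma,c_i)\,d\sigma$. The drift of this expression includes $2\,\partial_\sigma\phi\cdot(\xi_i^TPC\xi_i)^2$, which is the omitted term mentioned in Section I. Case (c) shows that Theorems IV.1 and IV.2 of [1] are nevertheless true. It also removes the restrictions $k_1,k_2,c_i(0)\ge1$ from the first of them.

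### B. The cases in which the gain margin is zero

For $b>0$, consider the agent
$$A=\begin{bmatrix}0&0\\0&-1-b^2/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\\0&b\end{bmatrix}.\tag{18}$$
Here $P=\mathrm{Id}$ solves (2). The zero dynamics has the fundamental solution $R(t)=\exp(bw(t)-(1+b^2)t)$, and
$$\mathbb ER(t)^p=e^{\Lambda(p)t},\qquad\Lambda(p)=p\Big(\frac{(p-2)b^2}2-1\Big),\qquad p^*=2+\frac2{b^2}.$$

Let every actuator deliver $\tilde u_i=u_i+\delta|u_i|$, where $0<\delta<1$. The closed loop remains locally Lipschitz. Along its solution, the factors $\theta_i=1+\delta\operatorname{sgn}u_i$ are admissible, so Theorem IV.1 applies. It gives a.s. consensus for all $\mu\ge1$ and m.s. consensus for $\mu<2+3/b^2$. The next theorem shows that this number cannot be increased.

**Theorem IV.2.** Take any graph with a spanning tree and $2\le M<N$. Consider the agent (18), the protocol (3)–(4) with $\mu>2+3/b^2$, and the actuator $u\mapsto u+\delta|u|$ with any $\delta\in(0,1)$. Suppose that $z_i(0)\ne0$ for every root and $z_i(0)=0$ for every follower. Then
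$$\limsup_{t\to\infty}\frac1t\log\mathbb E|\xi(t)|^2=\frac{2(\mu+1)}3\Big(\frac{(\mu-2)b^2}3-1\Big)>0.\tag{19}$$
Such initial states exist arbitrarily close to consensus.

*Proof.* The range of $L$ is $\{\zeta:\sum_{i\le M}r_i\zeta_i=0\}$. Since $M\ge2$, it contains arbitrarily small vectors $\zeta=z(0)$ of the required form.

Put $p=\frac23(\mu+1)>p^*$, so that the right side of (19) is $\Lambda(p)$. We have $z=\zeta R$, $\dot U=\tilde u$, $\dot c_i=y_i^2$, $\eta_f=0$, and
$$\beta(t)=\frac\zeta b\Big(R(t)-1+\big(1+\tfrac{b^2}2\big)\int_0^tR\,ds\Big).\tag{20}$$

*Step 1: the upper bound.* Define $Z$ and $\bar c$ as before, but on $[0,T]$ with $T\ge1$. By (9) with $H=0$,
$$Z\le K\Big(1+\sum_{k\le T}[\eta]_{\alpha,[k,k+1]}\Big),\qquad\bar c\le KTZ^2.$$
The $k$th summand is $R(k)$ times an independent variable that has all moments and whose law does not depend on $k$. Hence $\mathbb EZ^{p_\alpha}\le e^{(\Lambda(p_\alpha)+o(1))T}$.

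Since $\eta_f=0$, iterating the pathwise inequality in Step 3 of the preceding proof gives $|y_f(T)|\le KW$, with $W$ as in (16). Now use (17) and let $\alpha\uparrow\frac12$.

For the lower bound, replace $w(t)$ by $w(t)+pbt$ throughout Steps 2–5. Then
$$R(t)=e^{\chi t+bw(t)},\qquad\chi=(p-1)b^2-1>0.$$
The solution remains global, because the two laws are equivalent on finite horizons. Write $F_1\preceq F_2$ if $\limsup t^{-1}\log(F_1/F_2)\le0$ a.s., and likewise along integer times. The Borel–Cantelli lemma shows that $[w]_{\alpha,[t-1,t]}\preceq1$. Hence $[\eta]_{\alpha,[t-1,t]}\preceq R$ for every $\alpha<\frac12$.

*Step 2: the root gains.* Suppose that $\min_{i\le M}g_i\succeq R^{2a}$ for some $a\ge1$. Apply (10) on $[t-1,t]$. The coefficient of $|y_l(t-1)|$ tends to zero, so $|y_l|\preceq R^{1-2a\alpha}$. Letting $\alpha\uparrow\frac12$ gives $|y_l|\preceq R^{1-a}$.

By (7), the hypothesis holds with $a=1$. Thus $|y_l|\preceq1$, and $c_i\preceq1$ for every root. Since $\phi\ge k_1\sigma^\mu c^{1-\mu}$, the hypothesis then holds with $a=\mu$. Consequently $|y_l|\preceq R^{1-\mu}$, the root variables $c_i$ converge, and
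$$\frac{\phi(\sigma_i,c_i)}{R^{2\mu}}\to\phi_i^\infty\in(0,\infty)\quad(i\le M),\qquad|\tilde u_l|\preceq R^{\mu+1}.\tag{21}$$

*Step 3: the actuators rectify the noise.* Since $\sum r_iy_i=0$, for all large $t$ we have
$$\sum_{i\le M}\frac{r_i}{\phi_i^\infty}\tilde u_i=R^{2\mu}\sum_{i\le M}r_i(1+o(1))(\delta|y_i|-y_i)\ge\frac\delta2R^{2\mu}r_1|y_1|.\tag{22}$$

To bound $|y_1|$ from below, fix $\epsilon>0$ and put $h_n=e^{-2(\mu+\epsilon)\chi n}$. The variable
$$\int_n^{n+1/2}|w(t+h_n)-w(t)|\,dt$$
has mean $\sqrt{h_n/(2\pi)}$. Its variance is at most $h_n^2$, because increments starting more than $h_n$ apart are independent. By Chebyshev's inequality and the Borel–Cantelli lemma, it is at least $\sqrt{h_n}/4$ for all large $n$. Formula (20) then gives
$$\int_n^{n+1/2}|\beta_1(t+h_n)-\beta_1(t)|\,dt\succeq R(n)^{1-\mu-\epsilon}.$$

By (21), the corresponding increments of $U_l$ are $\preceq R(n)^{1-\mu-2\epsilon}$. So (6) gives the same lower bound for the increments of $y_1$. The triangle inequality and $\epsilon\downarrow0$ yield $\int_n^{n+1}|y_1|\succeq R(n)^{1-\mu}$. Integrating (22), we obtain
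$$|U_l(n+1)-U_l(n)|\succeq R(n)^{\mu+1}.\tag{23}$$

*Step 4: the input energy of the followers.* For a follower, $\sigma_i=y_i^2$. Put
$$E(y,c)=\int_0^y(s-\delta|s|)\,\phi(s^2,c)\,ds.$$
Then $\partial_yE=-\tilde u$ and $E\ge\kappa y^4$. Since $\mu\ge2$, we have $c\,\phi(y^2,c)\ge\kappa(c+y^2)^2$. Together with (7), this gives
$$y^2\partial_cE\le\frac{K\phi y^4}c\le\frac{K\tilde u^2}{c+y^2}\le\epsilon\tilde u^2+K_\epsilon\qquad\text{for every }\epsilon>0.$$
The last inequality holds because $\tilde u$ is bounded where $c+y^2$ is bounded and $c\ge\min_ic_i(0)$.

Let $\mathcal E$ be the sum of the $E(y_i,c_i)$ over the followers, weighted by the diagonal of $\mathcal S$. Since $\dot y_f=L_{22}\tilde u_f+L_{21}\tilde u_l$, a small $\epsilon$ gives
$$\dot{\mathcal E}\le-\kappa|\tilde u_f|^2+K(1+|\tilde u_l|^2).$$
By (21), it follows that
$$|y_f|\preceq R^{(\mu+1)/2},\qquad\|u_N\|_{L^2[n,n+1]}\preceq R(n)^{\mu+1}.\tag{24}$$

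*Step 5: the adaptive gain of a follower.* By (6), Step 2 and (24), the increments of all the $U_i$ over $[n,n+1]$ agree up to an error $\preceq R(n)^{(\mu+1)/2}$. Hence (23) gives $\|u_N\|_{L^1[n,n+1]}\succeq R(n)^{\mu+1}$.

Put $q=2/(2\mu+1)<1$. Hölder's inequality gives $\|u_N\|_{L^1}\le\|u_N\|_{L^q}^{\vartheta}\|u_N\|_{L^2}^{1-\vartheta}$ with $\vartheta=q/(2-q)$. In view of (24), $\|u_N\|_{L^q[n,n+1]}\succeq R(n)^{\mu+1}$.

On the other hand, (4) and $\dot c_N=y_N^2$ imply
$$|u_N|^q\le Kc_N^{3q/2}\,(1+\dot c_N/c_N).$$
Integration gives $\|u_N\|_{L^q[n,n+1]}\le Kc_N(n+1)^{3/2}$. Therefore
$$c_N(n)\succeq R(n)^p.\tag{25}$$

*Step 6: return to the original noise.* Denote the gain driven by the shifted path by $c_N^\sharp$. For fixed $t_0$, the Cameron–Martin formula [13] gives
$$\int_{t_0}^n\mathbb E\,y_N(t)^2dt=\mathbb E\Big[\big(c_N^\sharp(n)-c_N^\sharp(t_0)\big)e^{-pb\,w(n)-p^2b^2n/2}\Big].$$
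By (25), the variable in brackets a.s. has lower exponential rate at least $p\chi-p^2b^2/2=\Lambda(p)>0$. By Fatou's lemma, so does its expectation. Since $t_0$ is arbitrary, $\limsup t^{-1}\log\mathbb E\,y_N(t)^2\ge\Lambda(p)$. ∎

**Theorem IV.3.** Fix a graph with a spanning tree, parameters $\mu\ge1$ and $k_1,k_2,c_i(0)>0$, and bounds $0<\underline\theta<\bar\theta<\infty$. The following are equivalent.

(I) The protocol (3)–(4) achieves m.s. consensus for every agent satisfying (2) and all admissible factors.

(II) Either $\mu\le2$, or the graph is strongly connected, or it has exactly one root.

*Proof.* Theorem IV.1(a) and (b) show that (II) implies (I). If (II) fails, then $2\le M<N$, and we can choose $b$ with $b^2>3/(\mu-2)$. Write $[\underline\theta,\bar\theta]=\theta_0[1-\delta,1+\delta]$, absorb $\theta_0$ into $k_1$, and apply Theorem IV.2. ∎

**Remark IV.2.** The proof explains the exponent 2. When the uncontrolled errors of the roots have size $R$, their inputs fluctuate with size $R^{\mu+1}$. The asymmetry turns a fixed fraction of this into a common velocity.

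A follower with error $y$ raises $c$ to about $y^2$. There the normalized gain is only of order $y^2$, whatever $\mu$ is. Tracking therefore requires $|y|^3\approx R^{\mu+1}$, so the squared error is about $R^{2(\mu+1)/3}$. Equation (2) guarantees only the moments of $R$ up to an order slightly above 2.

## V. An Example

Take three agents with $a_{12}=a_{21}=a_{31}=1$ and no other edges. Let $b=2$ in (18), so that
$$dx_{i1}=(u_i+\delta|u_i|)\,dt+x_{i2}\,dw,\qquad dx_{i2}=-3x_{i2}\,dt+2x_{i2}\,dw.$$
Here $p^*=5/2$, and the critical value of $\mu$ is $11/4$. Start from $x_1(0)=x_3(0)=0$ and $x_2(0)=(0,\epsilon)^T$ with $\epsilon\ne0$. Without control, the m.s. disagreement stays bounded.

Apply (3)–(4) with $\mu=3$ and $k_1=k_2=c_i(0)=1$. For every $\delta\in(0,1)$, almost every path reaches consensus, while
$$\limsup_{t\to\infty}\frac1t\log\mathbb E|x_3(t)-x_1(t)|^2=\frac89.$$
By Theorem IV.1, any one of the following changes restores m.s. consensus:

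- setting $\delta=0$;
- choosing $1\le\mu<11/4$;
- using the gain (5);
- deleting the edge $a_{12}$;
- adding an edge $a_{13}$ of any positive weight.

## VI. Conclusion

For $\mu\ge1$ and digraphs with a spanning tree, the a.s. consensus result of [1] extends to all admissible scalar gain errors. The m.s. result extends for all m.s. stabilizable agents exactly when $\mu\le2$, the graph is strongly connected, or there is a single root. Otherwise an arbitrarily small static asymmetry can destroy it. Removing the normalization from the gain removes the obstruction.

The counterexample uses initial states in which the followers' uncontrolled errors vanish, and its behavior from generic initial states is not determined here. The borderline $\frac23(\mu+1)=p^*$ for an individual agent and the case of matrix-valued gain errors also remain open.
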